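# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT COMMON FIXED POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taiwo, Mewomo and Gibali proved strong convergence of a self-adaptive regularization method for the split common fixed point problem in real Hilbert spaces. Their theorem assumes that a solution exists and that the two mappings are demicontractive and satisfy the usual demiclosedness condition. We give a short, self-contained proof, based on the observation that every sufficiently late step either contracts the error or ends near the desired solution. It needs no preliminary bound on the iterates, no monotonicity cases and no auxiliary lemma on real sequences. The contraction constant may be any $\nu<1$, instead of $\nu<1/\sqrt2$. The step size parameter $\tau$ may be any number in $(2\mu-1,1)$, where $\mu$ is the demicontractivity constant of the mapping on the target space. An example shows that this lower bound, which is absent from the original statement, cannot be relaxed.

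**Keywords.** Split common fixed point problem; Demicontractive mappings; Viscosity approximation; Self-adaptive step size.

## 1. Introduction

This paper concerns the split common fixed point problem. Its data are real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and mappings $U:H_1\to H_1$ and $T:H_2\to H_2$. The task is to find a point of

$$\Omega:=\{x\in H_1: x\in Fix(U),\ Ax\in Fix(T)\}. \tag{1.1}$$

When $U$ and $T$ are metric projections, this is the split feasibility problem of Censor and Elfving [1].

In 2009, Censor and Segal [2] treated directed mappings, using a step size that depends on $\|A\|$. In 2014, Cui and Wang [3] obtained weak convergence for demicontractive mappings with the step size

$$\rho_n=\begin{cases}\dfrac{(1-\tau)\|(I-T)Ax_n\|^2}{2\|A^*(I-T)Ax_n\|^2}, & (I-T)Ax_n\ne0,\\[2mm] 0,&\text{otherwise},\end{cases} \tag{1.2}$$

where $\tau$ is the demicontractivity constant of $T$. This rule requires no knowledge of $\|A\|$.

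Strong convergence is usually enforced by averaging with a fixed anchor, as in Halpern [4], or with a contraction $f$, as in Moudafi [5]. He et al. [6] combined the latter device with (1.2). Yang and He [7] studied a variant for nonexpansive mappings in which the average is taken before the mapping is applied. In 2021, Taiwo, Mewomo and Gibali [8] joined these ideas in the scheme

$$x_{n+1}=U_n\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\rho_nA^*(I-T)Ax_n)\big), \tag{1.3}$$

where $U_n=(1-\lambda_n)I+\lambda_nU$. Their main result, [8, Theorem 3.1], is its strong convergence. The proof first bounds the iterates and then separates two cases, according to whether the error is eventually monotone. One case uses Xu's lemma [9], and the other uses Maingé's lemma [10].

Shorter arguments are known for neighbouring schemes. The lemmas of Saejung and Yotkaew [11] and He and Yang [12] move the two cases into a statement about real sequences; see [13, Lemma 3.1] for a recent relative. Aoyama and Kohsaka [14] give a general convergence theorem for sequences of mappings. The most economical route we know divides the residual terms by $\alpha_n$, after which a lemma of Xu's type suffices. We recall this device from work on self-adaptive methods such as [15], and a concise recent version is due to Sulaver [16, Lemmas 2.1 and 2.2]. That route has four parts: a boundedness induction, a one-step inequality, a weak compactness argument, and a scalar convergence lemma.

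Our proof uses only the second and third parts. They show directly that, for the intended limit $z$, a constant $\gamma>0$ and every $\varepsilon>0$,

$$\|x_{n+1}-z\|^2\le\max\{\varepsilon,\ (1-\gamma\alpha_n)\|x_n-z\|^2\}\quad\text{for all large } n, \tag{1.4}$$

and iterating (1.4) finishes the proof. The point is to write the one-step inequality so that, at any index violating (1.4), it supplies boundedness, small residuals and the final contradiction all at once.

Several ingredients are borrowed. The descent estimates are those of Cui and Wang [3], reproved here for a wider range of $\tau$. Looking only at indices where descent fails goes back to Maingé [10], and division by $\alpha_n$ is the device just described. The weak compactness step is the classical one for implicit viscosity schemes [5, 17]. Our contribution is the arrangement that makes the boundedness lemma and the sequence lemmas unnecessary, together with the sharp lower bound on $\tau$.

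Section 2 fixes terminology and Section 3 contains the proof. Section 4 recovers the two applications in [8], Section 5 discusses the range of $\tau$, and Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $S:H\to H$ with $Fix(S)\neq\emptyset$ is *$\kappa$-demicontractive* if $\|Sx-p\|^2\le\|x-p\|^2+\kappa\|x-Sx\|^2$ for all $x\in H$ and $p\in Fix(S)$. Equivalently,

$$2\langle x-Sx,x-p\rangle\ge(1-\kappa)\|x-Sx\|^2. \tag{2.1}$$

**Definition 2.2.** The mapping $I-S$ is *demiclosed at $0$* if $v_n\rightharpoonup p$ and $v_n-Sv_n\to0$ together imply $Sp=p$.

**Remark 2.1.** If a point $p\in H$ satisfies (2.1) for every $x$, then taking $x=p$ gives $Sp=p$. Hence $Fix(S)$ is the intersection, over $x\in H$, of the closed convex sets of points $p$ satisfying (2.1). In particular, it is closed and convex.

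We use three textbook facts [18]:

- Banach's contraction principle.
- Every bounded sequence in $H$ has a weakly convergent subsequence.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z=P_Kv$ if and only if $z\in K$ and $\langle v-z,p-z\rangle\le0$ for all $p\in K$.

## 3. Main Results

Let $f:H_1\to H_1$ be a contraction with constant $\nu\in[0,1)$, and let $x_1\in H_1$ be arbitrary. We write (1.3) as

$$\begin{cases} r_n=(I-T)Ax_n,\\ w_n=x_n-\rho_nA^*r_n,\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)w_n,\\ x_{n+1}=y_n-\lambda_n(y_n-Uy_n),\end{cases} \tag{3.1}$$

and impose the following conditions.

- **(A1)** $U$ is $\kappa$-demicontractive and $T$ is $\mu$-demicontractive.
- **(A2)** $\Omega\ne\emptyset$.
- **(A3)** $I-U$ and $I-T$ are demiclosed at $0$.
- **(A4)** The parameters satisfy:
  - (i) $0<a\le\lambda_n\le b<1-\kappa$;
  - (ii) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
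  - (iii) $\rho_n$ is given by (1.2), with $2\mu-1<\tau<1$.

**Remark 3.1.** In [8], condition (iii) is printed as $0\le\tau<1$, with no relation to $\mu$. The proof there uses an estimate from [3] in which $T$ is $\tau$-demicontractive. That is the case $\mu=\tau$ above, so the intended theorem is covered in full. If $\tau$ and $\mu$ are instead read as unrelated, the printed statement is false for every pair with $\tau\le2\mu-1$ (Example 5.1), and we prove it for all remaining pairs.

The first lemma consists of two expansions of a square. Put

$$\sigma=\frac{1-\tau}{2},\qquad c=\min\Big\{a(1-\kappa-b),\ \frac{1-\mu}{\sigma}-1\Big\}.$$

Condition (A4) gives $0<\sigma<1-\mu$ and $c>0$.

**Lemma 3.1.** *Under (A1), (A2) and (A4), the iteration (3.1) is well defined, and for every $z\in\Omega$,*

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-c\|y_n-Uy_n\|^2, \tag{3.2}$$

$$\|w_n-z\|^2\le\|x_n-z\|^2-c\|w_n-x_n\|^2, \tag{3.3}$$

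$$\sigma\|r_n\|\le\|A\|\,\|w_n-x_n\|. \tag{3.4}$$

*Proof.* By (2.1) for $T$, we have $2\langle A^*r_n,x_n-z\rangle\ge(1-\mu)\|r_n\|^2$. Thus $A^*r_n\ne0$ whenever $r_n\ne0$, and $\rho_n$ is well defined. The same inequality gives

$$\|w_n-z\|^2\le\|x_n-z\|^2-(1-\mu)\rho_n\|r_n\|^2+\|w_n-x_n\|^2.$$

Since $\|w_n-x_n\|^2=\sigma\rho_n\|r_n\|^2$, this proves (3.3). Next,

$$\sigma\|r_n\|^2=\|A^*r_n\|\,\|w_n-x_n\|\le\|A\|\,\|r_n\|\,\|w_n-x_n\|,$$

which proves (3.4). Finally, (2.1) for $U$ gives

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\lambda_n(1-\kappa-\lambda_n)\|y_n-Uy_n\|^2,$$

and (3.2) follows. $\square$

**Theorem 3.1.** *Let (A1)–(A4) hold, and let $f$ be a contraction with any constant $\nu\in[0,1)$. Then the sequence $\{x_n\}$ in (3.1) converges strongly to the unique $z\in\Omega$ such that*

$$\langle (I-f)z,p-z\rangle\ge0\quad\text{for all }p\in\Omega. \tag{3.5}$$

*Proof.* By Remark 2.1, $\Omega=Fix(U)\cap A^{-1}(Fix(T))$ is closed and convex. Condition (3.5) says that $z$ is a fixed point of the contraction $P_\Omega f$, so $z$ exists and is unique. Set

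$$u=f(z)-z,\qquad \gamma=\frac{1-\nu}{2},\qquad s_n=\|x_n-z\|,\qquad t_n=\|y_n-z\|.$$

Take the inner product of

$$y_n-z=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(w_n-z)+\alpha_nu$$

with $2(y_n-z)$. The Cauchy–Schwarz inequality, $2st\le s^2+t^2$ and (3.3) give

$$\begin{aligned}2t_n^2&\le\alpha_n\nu(s_n^2+t_n^2)+(1-\alpha_n)(\|w_n-z\|^2+t_n^2)+2\alpha_n\langle u,y_n-z\rangle\\ &\le(1-2\gamma\alpha_n)(s_n^2+t_n^2)-c(1-\alpha_n)\|w_n-x_n\|^2+2\alpha_n\langle u,y_n-z\rangle.\end{aligned}$$

Subtract $t_n^2$ and apply (3.2). With $D_n=(1-\alpha_n)\|w_n-x_n\|^2+\|y_n-Uy_n\|^2$, the result is

$$s_{n+1}^2-(1-\gamma\alpha_n)s_n^2\le\alpha_n\big(2\langle u,y_n-z\rangle-\gamma s_n^2-2\gamma t_n^2\big)-cD_n. \tag{3.6}$$

Fix $\varepsilon>0$. We claim that

$$s_{n+1}^2\le\max\{\varepsilon,(1-\gamma\alpha_n)s_n^2\}\quad\text{for all large }n. \tag{3.7}$$

Suppose that this inequality fails on an infinite set $J$. For $n\in J$, the left side of (3.6) is positive. Hence $\alpha_n>0$ and

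$$2\gamma t_n^2+\gamma s_n^2+\frac{cD_n}{\alpha_n}<2\langle u,y_n-z\rangle. \tag{3.8}$$

The right side is at most $2\|u\|t_n$. So $t_n\le\|u\|/\gamma$, and therefore all three terms on the left are bounded on $J$. Thus, along $J$, the sequences $\{x_n\}$ and $\{y_n\}$ are bounded and $D_n\to0$. Along $J$ we then have $y_n-Uy_n\to0$ and $w_n-x_n\to0$. Consequently $r_n\to0$ by (3.4), and

$$y_n-x_n=\alpha_n(f(x_n)-x_n)+(1-\alpha_n)(w_n-x_n)\to0.$$

Pass to an infinite subset of $J$ along which $y_n\rightharpoonup p$. Then also $x_n\rightharpoonup p$ and $Ax_n\rightharpoonup Ap$, so $p\in\Omega$ by (A3). Now (3.2), (3.8) and (3.5) give

$$\gamma\varepsilon<\gamma s_{n+1}^2\le\gamma t_n^2<\langle u,y_n-z\rangle\to\langle u,p-z\rangle\le0.$$

This contradiction proves (3.7), say for $n\ge N$. Iterating it yields

$$s_{n+1}^2\le\max\Big\{\varepsilon,\ s_N^2\prod_{k=N}^n(1-\gamma\alpha_k)\Big\},\qquad n\ge N.$$

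The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

In particular, for a constant mapping $f\equiv v$, the limit is $P_\Omega v$.

## 4. Applications

The two applications in [8] now hold for every contraction $f$. A nonexpansive mapping $S:H\to H$ with a fixed point is $0$-demicontractive, and $I-S$ is demiclosed at $0$ by Browder's demiclosedness principle [18, Chapter 4]. So (A1) and (A3) hold with $\kappa=\mu=0$ whenever $U$ and $T$ are nonexpansive and $\Omega\neq\emptyset$. Below, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex.

**4.1. The split feasibility problem.** Here one seeks $x\in C$ with $Ax\in Q$.

**Theorem 4.1.** *Suppose that $\Gamma=C\cap A^{-1}(Q)$ is nonempty, $f$ is a contraction, and (A4) holds with $\kappa=\mu=0$. Then (3.1), with $U=P_C$ and $T=P_Q$, converges strongly to the unique fixed point of $P_\Gamma f$.*

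*Proof.* The projections are nonexpansive and $\Omega=\Gamma$, so Theorem 3.1 applies. $\square$

**4.2. The split variational inequality problem.** For $i=1,2$, let $h_i:H_i\to H_i$ be $\beta_i$-inverse strongly monotone. That is, $\beta_i>0$ and $\langle h_ix-h_iy,x-y\rangle\ge\beta_i\|h_ix-h_iy\|^2$ for all $x,y$. The problem of Censor, Gibali and Reich [19] asks for $x\in C$ with $Ax\in Q$ and

$$\langle h_1x,v-x\rangle\ge0\quad(v\in C),\qquad\langle h_2(Ax),w-Ax\rangle\ge0\quad(w\in Q). \tag{4.1}$$

**Theorem 4.2.** *Suppose that the solution set $\Gamma$ of (4.1) is nonempty, $f$ is a contraction, $0<\eta\le2\min\{\beta_1,\beta_2\}$, and (A4) holds with $\kappa=\mu=0$. Then (3.1), with $U=P_C(I-\eta h_1)$ and $T=P_Q(I-\eta h_2)$, converges strongly to the unique fixed point of $P_\Gamma f$.*

*Proof.* Expanding the square gives

$$\|(I-\eta h_i)x-(I-\eta h_i)y\|^2\le\|x-y\|^2-\eta(2\beta_i-\eta)\|h_ix-h_iy\|^2,$$

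so $U$ and $T$ are nonexpansive. The characterization of projections shows that $\Omega=\Gamma$, and Theorem 3.1 applies. $\square$

## 5. Examples

**Example 5.1.** We show that Theorem 3.1 fails for every $\mu\in[0,1)$ and $\tau\le2\mu-1$. Take

$$H_1=H_2=\mathbb R,\qquad A=U=I,\qquad Tx=-\frac{1+\mu}{1-\mu}\,x,\qquad f\equiv1,\qquad\lambda_n=\frac12.$$

The mapping $T$ satisfies (2.1) with equality for the constant $\mu$. Conditions (A1)–(A3) and (A4)(i) hold with $\kappa=0$, and $\Omega=\{0\}$. The iteration becomes

$$x_{n+1}=\alpha_n-(1-\alpha_n)qx_n,\qquad q=\frac{\mu-\tau}{1-\mu}\ge1.$$

Let $x_1=1$, $\alpha_{2k-1}=\theta_k$ and $\alpha_{2k}=3\theta_k$, where $\theta_k=1/(4k)$. Then (A4)(ii) holds. If $x_{2k-1}\ge\frac12$, then $x_{2k}\le-\frac12(1-3\theta_k)<0$, and hence

$$x_{2k+1}\ge3\theta_k+\frac{(1-3\theta_k)^2}{2}=\frac{1+9\theta_k^2}{2}\ge\frac12.$$

All odd iterates are therefore at least $\frac12$, so $\{x_n\}$ does not converge to the solution $0$.

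**Example 5.2.** The computations in [8, Examples 5.1 and 5.2] use $\tau=0.4$, with $\mu=\frac12$ and $\mu=\frac23$, respectively. In both, $\tau<\mu$, so they lie outside the setting of the estimate from [3] on which the original proof relies. The corresponding values of $2\mu-1$ are $0$ and $\frac13$, so both step sizes satisfy (A4)(iii).

## 6. The Conclusion

Under (A1)–(A4), strong convergence of the method of Taiwo, Mewomo and Gibali follows from the inequality (3.6) and a single weakly convergent subsequence. Boundedness is needed only at the indices where (3.7) fails, and there the same inequality provides it. The proof covers every contraction and every $\tau\in(2\mu-1,1)$, while convergence can fail for each $\tau\le2\mu-1$.
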